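# A Linear Lower Bound for Approximate Term Rewriting on Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filmus proves inequalities on submodular functions by using the submodular inequality as a rewriting rule. We show that rewriting can be slow even if only a crude approximation is wanted. For every fixed $\delta>0$ and all large $n$, we construct an inequality between two distributions on subsets of an $n$-element set. It has a proof of total weight at most $n$, but rewriting of total weight $o(n)$ produces at most a $\delta$ fraction of its right-hand side.

The obstruction is a monotone function with values in $[0,1]$. It violates no instance of the submodular inequality by more than $O_\delta(1/n)$, and yet its distance from every submodular function is at least $1/2-\delta$. The constant $1/2$ is optimal. The best earlier example known to us with this range and constant distance has violations of order $1/\log n$. We deduce that a function satisfying the matroid rank axioms, with an additive error of $2$ in submodularity, can be at distance $\Omega(n)$ from every submodular function.

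*Keywords:* inequalities, submodularity, uncrossing, stability

## 1. Introduction

A set-function $f$ on a ground set $\mathcal U$ of size $n$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq\mathcal U. \tag{1}$$
Filmus [1] derives inequalities on such functions by repeatedly replacing the left-hand side of (1) with its right-hand side. The process may be infinite. However, in his three-element example [1, §2.2] the unsimplified part halves in each round, so a few rounds give the inequality up to a small error. For analyzing an approximation algorithm, this is nearly as good as the exact inequality. We ask whether a few rounds always suffice.

For a vector $X$ indexed by the subsets of $\mathcal U$, let $X|_f=\sum_A X_Af(A)$. Let $\chi^A$ be the unit vector at $A$. A *proof* of $X\ge Y$ is an identity
$$Y=X+\sum_{A,B}w_{A,B}\,(\chi^{A\cup B}+\chi^{A\cap B}-\chi^A-\chi^B),\qquad w_{A,B}\ge0,$$
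and its *weight* is $\sum w_{A,B}$. When $X$ is a probability distribution, a round which rewrites each unit of mass at most once has weight at most $1/2$.

The quadratic potential of [1, Lemma 2] bounds the weight needed between distributions by $n^2/8$. Indeed, nested pairs $A,B$ can be discarded, and a unit of weight on any other pair preserves the mean of $|A|$ while raising its variance by at least $2$.

Lower bounds come from functions that are almost submodular. The *defect* of $f$ is
$$\operatorname{def}(f)=\max_{A,B}\,\bigl[f(A\cup B)+f(A\cap B)-f(A)-f(B)\bigr].$$
If $X\ge Y$ has a proof of weight $w$, then every set-function $f$ satisfies
$$Y|_f\le X|_f+w\operatorname{def}(f). \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1/2$ and $n\ge C\delta^{-54}$, and put $\epsilon=C\delta^{-48}/n$. There exist probability distributions $X,Y$ on $2^{\mathcal U}$ and a monotone set-function $f$, with $f(\emptyset)=0$ and $f(\mathcal U)=1$, such that*

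*(a) The inequality $X\ge Y$ has a proof of weight at most $n$.*

*(b) The defect of $f$ is at most $\epsilon$, and adding one element to a set increases $f$ by at most $\epsilon$.*

*(c) $X|_f\le\delta$ and $Y|_f\ge1-\delta$.*

*In particular, $\|f-g\|_\infty\ge 1/2-\delta$ for every submodular $g$.*

The constant function $1/2$ is submodular, so essentially no submodular function approximates $f$ better than a constant does.

The closest earlier work is by Chierichetti, Dasgupta and Kumar [2]. One of their examples, scaled to $[0,1]$, has constant distance from submodularity and defect $O(1/\log n)$. Theorem 1 makes the defect exponentially smaller and the distance nearly optimal. Their other example has a larger ratio of distance to defect, $\Omega(\sqrt n)$, but its distance is negligible compared to its range. It therefore gives no bound for rewriting with constant error.

We do not determine the worst-case weight of approximate rewriting. For a fixed error it lies between $\Omega(n)$ and $n^2/8$.

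*Organization.* We prove Theorem 1 in §2. In §3 we apply it to rewriting and to approximate rank functions, and contrast it with the inequalities of [1]. Appendix A surveys known stability bounds.

*Notation.* We write $[d]=\{1,\dots,d\}$, and $\binom Sk$ for the family of $k$-subsets of $S$. We abbreviate $v\cup\{c\}$ to $v+c$, and put $g(B\mid A)=g(A\cup B)-g(A)$. Distances between set-functions are measured in the supremum norm.

## 2. Construction

We use two families of sets, called points and lines (§2.1). A point incident to a line lies inside it, except for one tiny piece. If a non-negative submodular function is small on points, then on average the pieces sticking out of a line add little to its value. Proving this takes one step for each piece (§2.2). We then define a function for which these pieces add a lot (§2.3). Its defect is small because a single instance of (1) involves only a few points. The sets themselves are constructed in §2.4.

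### 2.1. Setup

Given $\delta$, put
$$m=\lceil3/\delta\rceil,\qquad T=3m^2,\qquad s=80mT^4=O(\delta^{-9}).$$
By taking $C$ large we may assume that $n\ge2s^6$. Let $\ell$ be the largest integer for which $d=(m+1)\ell-1$ satisfies $ds^5\le n$, and let $k=m\ell$. Then
$$s\le \frac{n}{2s^5}\le d\le 2m\ell. \tag{3}$$

Throughout §2, the letter $u$ ranges over $\binom{[d]}k$, and $v,v',v''$ range over $\binom{[d]}{k-1}$. Expectations over $u$ or $v$ are uniform. Each $v$ is contained in exactly $d-k+1=\ell$ sets $u$.

A *configuration* consists of the following subsets of $\mathcal U$:

- For each $u$ and $c\in u$, a *piece* $B_{u,c}$ of size $s^2$. Pieces $B_{u,c}$ and $B_{u',c'}$ are disjoint whenever $c\ne c'$.
- For each $v$, a *line* $L_v$. It contains $B_{u,c}$ whenever $c\in v\subset u$, and it is disjoint from $B_{u,c}$ whenever $c\notin v$.
- For each unordered pair $v\ne v'$, an *overlap* $Q_{vv'}\subseteq L_v\cap L_{v'}$.

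From the pieces we form the *points* $P_u$ and the *remainders* $R_v$:
$$P_u=\bigcup_{c\in u}B_{u,c},\qquad R_v=\bigcup_{c\notin v}B_{v+c,c}.$$
Objects with different names are regarded as distinct, even if they coincide as sets.

Points and overlaps are called *atoms*. The point $P_u$ is *incident* to the lines $L_v$ with $v\subset u$. The overlap $Q_{vv'}$ is incident to $L_v$ and $L_{v'}$. Two facts follow from the definitions:

(I1) If an atom is incident to a line, then at most $s^2$ of its elements lie outside that line.

(I2) Two distinct lines have at most two common incident atoms.

A *stray set* is any of the following:

- The intersection of two distinct atoms.
- The intersection of an atom with a line to which it is not incident.
- The intersection of two distinct lines, minus the union of their common incident atoms.
- The intersection of a remainder with an atom or a line.

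**Proposition 2.** *There is a configuration in which every stray set has size at most $\gamma=40ds$.*

We postpone the proof to §2.4, and fix such a configuration until then.

### 2.2. The inequality

**Lemma 3.** *Every submodular function $g$ satisfies*
$$\mathop{\mathbb E}_v g(L_v)+\frac1m\mathop{\mathbb E}_u g(P_u)\ \ge\ \mathop{\mathbb E}_v g(L_v\cup R_v)+\frac1m\,g(\emptyset). \tag{4}$$
*This inequality has a proof of weight $\ell$.*

*Proof.* Let $u=v+c$. Let $P_u^{<c}$ and $R_v^{<c}$ be the unions of the pieces of $P_u$ and of $R_v$, respectively, whose second index is smaller than $c$. Then $P_u^{<c}\subseteq L_v$, and $B_{u,c}$ is disjoint from $L_v\cup R_v^{<c}$. Therefore
$$g(B_{u,c}\mid P_u^{<c})\ \ge\ g(B_{u,c}\mid L_v\cup R_v^{<c})$$
is an instance of (1). Average it over all pairs $v\subset u$. The left-hand side telescopes for each fixed $u$, and the right-hand side telescopes for each fixed $v$. We obtain
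$$\frac1k\mathop{\mathbb E}_u\,[g(P_u)-g(\emptyset)]\ \ge\ \frac1\ell\mathop{\mathbb E}_v\,[g(L_v\cup R_v)-g(L_v)].$$
Multiplying by $\ell=k/m$ gives (4). $\square$

### 2.3. The function

A *description* is a pair $D=(V,W)$, where $V$ is a set of at most $2m$ lines and $W$ is a set of atoms. We write $\langle D\rangle\subseteq\mathcal U$ for the union of its members. Its *cost* is
$$\tau(D)=|V|\,(4m-|V|)+|W|.$$
We call $D$ *cheap* if $\tau(D)<T$. The function $x(4m-x)$ increases on $[0,2m]$ and equals $T$ at $x=m$. Hence a cheap description has fewer than $m$ lines, and fewer than $T$ members in total.

Put
$$\Gamma=T^2\gamma,\qquad \varphi(t)=\Gamma\sum_{j=0}^{t-1}\max(T-j,0),\qquad H=\varphi(T)=\Gamma\,\frac{T(T+1)}2 .$$
The function $\varphi$ is non-decreasing and concave on the non-negative integers, and equals $H$ from $T$ onwards. Define
$$\Phi(A)=\min\Bigl(H,\ \min_D\bigl[\varphi(\tau(D))+|A\setminus\langle D\rangle|\bigr]\Bigr). \tag{5}$$
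This function is monotone, vanishes at $\emptyset$, and increases by at most $1$ when an element is added. If $\Phi(A)<H$, then the inner minimum is attained by a cheap description.

**Proposition 4.** *The defect of $\Phi$ is at most $2Ts^2$.*

To prove this, we first show how to uncross two descriptions.

**Lemma 5.** *For any cheap descriptions $D,D'$ there are descriptions $D^\cup,D^\cap$ such that*

*(a) $\tau(D^\cup)+\tau(D^\cap)\le\tau(D)+\tau(D')$.*

*(b) At most $2Ts^2$ elements of $\langle D\rangle\cup\langle D'\rangle$ lie outside $\langle D^\cup\rangle$.*

*(c) At most $\Gamma$ elements of $\langle D\rangle\cap\langle D'\rangle$ lie outside $\langle D^\cap\rangle$.*

*Proof.* Write $D=(V,W)$ and $D'=(V',W')$, and let $a=|V\setminus V'|$ and $b=|V'\setminus V|$. Let $W_1$ consist of the atoms of $W$ incident to some line of $V'$, and let $W_0=W\setminus W_1$. Define $W_1'$ and $W_0'$ symmetrically.

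Let $K$ consist of all atoms incident both to a line of $V\setminus V'$ and to a line of $V'\setminus V$. By (I2), $|K|\le2ab$. Set
$$D^\cup=(V\cup V',\ W_0\cup W_0'),\qquad D^\cap=\bigl(V\cap V',\ (W_0\cap W_0')\cup W_1\cup W_1'\cup K\bigr).$$
Both have fewer than $2m$ lines, and so both are descriptions.

The atoms contribute at most $|W|+|W'|+2ab$ to $\tau(D^\cup)+\tau(D^\cap)$. The contribution of the lines drops by exactly $2ab$, since
$$|V\cup V'|^2+|V\cap V'|^2-|V|^2-|V'|^2=2ab.$$
This proves (a).

Every member of $D$ or $D'$ missing from $D^\cup$ belongs to $W_1\cup W_1'$. There are fewer than $2T$ such atoms, and each is incident to a line of $D^\cup$. Thus (I1) gives (b).

The set $\langle D\rangle\cap\langle D'\rangle$ is a union of fewer than $T^2$ intersections $G\cap G'$, where $G$ is a member of $D$ and $G'$ is a member of $D'$. If $G$ or $G'$ is a member of $D^\cap$, then $G\cap G'\subseteq\langle D^\cap\rangle$. This is so whenever $G=G'$, and whenever one of them is an atom incident to the other.

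In the remaining cases, $G,G'$ are two distinct atoms, or a non-incident atom and line, or a line of $V\setminus V'$ and a line of $V'\setminus V$. In the last case their common incident atoms belong to $K$. In all three cases, $(G\cap G')\setminus\langle D^\cap\rangle$ is contained in a stray set. Summing over the pairs gives (c). $\square$

*Proof of Proposition 4.* Let $A,B\subseteq\mathcal U$. If $\Phi(A)=H$ or $\Phi(B)=H$, then (1) holds for this pair, since $\Phi$ is monotone and bounded by $H$. Otherwise, let cheap descriptions $D,D'$ attain $\Phi(A),\Phi(B)$. By symmetry, assume that their costs satisfy $t\le t'$. Let $t^\cup,t^\cap$ be the costs of the descriptions given by Lemma 5, and put
$$x=\bigl|(A\cup B)\setminus(\langle D\rangle\cup\langle D'\rangle)\bigr|,\qquad y=\bigl|(A\cap B)\setminus(\langle D\rangle\cap\langle D'\rangle)\bigr|.$$
Checking one element at a time shows that $x+y\le|A\setminus\langle D\rangle|+|B\setminus\langle D'\rangle|$. Hence
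$$\varphi(t)+\varphi(t')+x+y\le\Phi(A)+\Phi(B). \tag{6}$$
By Lemma 5(b),
$$\Phi(A\cup B)\le\varphi(t^\cup)+x+2Ts^2. \tag{7}$$

Case 1: $t^\cap\ge t$. Lemma 5(a) gives $t^\cup\le t'$, and so $\varphi(t^\cup)\le\varphi(t')$. Using the description $D$ in (5) gives $\Phi(A\cap B)\le\varphi(t)+y$. Adding (7) and applying (6) proves the bound.

Case 2: $t^\cap<t$. By Lemma 5(c),
$$\Phi(A\cap B)\le\varphi(t^\cap)+y+\Gamma. \tag{8}$$
Let $q=t-t^\cap\ge1$, so that $t^\cup\le t'+q$. Compare the $q$ consecutive increments of $\varphi$ starting at $t^\cap$ with the $q$ increments starting at $t'$. Each of the former is at least the corresponding one of the latter. Since $t^\cap<t'<T$, the first is larger by at least $\Gamma$. Therefore
$$\varphi(t^\cup)-\varphi(t')\le\varphi(t'+q)-\varphi(t')\le\varphi(t)-\varphi(t^\cap)-\Gamma.$$
Together with (6), (7) and (8), this proves the bound. $\square$

Next we evaluate $\Phi$ on the sets appearing in (4).

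**Lemma 6.** *For all $u$ and $v$, we have $\Phi(P_u)\le 3H/m$, $\Phi(L_v)\le3H/m$ and $\Phi(R_v)=H$.*

*Proof.* A single point or a single line is a description of cost less than $4m$. Since $H\ge\Gamma T^2/2$, the value of $\Phi$ on either is at most
$$4mT\Gamma\le\frac{8mH}T\le\frac{3H}m.$$

A cheap description covers at most $T\gamma$ elements of $R_v$, because each of its members meets $R_v$ in a stray set. By (3),
$$|R_v|=\ell s^2=80m\ell sT^4\ge\gamma T^4\ge T\gamma+H.$$
So every cheap description leaves at least $H$ elements of $R_v$ uncovered. $\square$

*Proof of Theorem 1.* Let $X$ and $Y$ be the left-hand and right-hand sides of (4), divided by $1+1/m$. These are probability distributions, and Lemma 3 gives (a).

Let $f=\Phi/H$. Since $H\ge20dsT^4$, Proposition 4 and (3) give
$$\operatorname{def}(f)\le\frac{2Ts^2}H\le\frac{s}{10dT^3}=\frac{24m^3}d\le\frac{48m^3s^5}n=O\Bigl(\frac{\delta^{-48}}n\Bigr).$$
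The increments of $f$ are at most $1/H$, which obeys the same bound. This proves (b).

By Lemma 6 and monotonicity, $f(\mathcal U)=f(L_v\cup R_v)=1$. Moreover, $X|_f\le3/m\le\delta$ and $Y|_f=m/(m+1)\ge1-\delta$. This proves (c).

Finally, if $g$ is submodular and $\|f-g\|_\infty=\eta$, then
$$1-\delta-\eta\le Y|_g\le X|_g\le\delta+\eta,$$
and so $\eta\ge1/2-\delta$. $\square$

### 2.4. The configuration

It remains to prove Proposition 2. A line must almost contain $\ell$ different points, although the ground set is larger than a point only by a factor depending on $\delta$. We achieve this using histograms of random colourings.

Let $\mathcal E=\{e_1,\dots,e_s\}$ be the standard basis of $\mathbb Z^s$. A non-zero difference $e_\alpha-e_\beta$ determines $\alpha$ and $\beta$, and so
$$|(y+\mathcal E)\cap(y'+\mathcal E)|\le1\qquad\text{for distinct }y,y'\in\mathbb Z^s. \tag{9}$$
Given a colouring $\kappa\colon[d]\to[s]$, the *histogram* of $x\subseteq[d]$ is $h(x)=\sum_{c\in x}e_{\kappa(c)}$.

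**Lemma 7.** *Let $\kappa$ be a uniformly random colouring, and let $x,x',x''$ be distinct subsets of $[d]$.*

*(a) $\Pr[h(x)=h(x')]\le1/s$.*

*(b) $\Pr[h(x)=h(x')=h(x'')]\le1/s^2$.*

*(c) If $|x\triangle x'|\ge3$, then the probability that $h(x)-h(x')$ has at most two non-zero entries is at most $18/s$.*

*Proof.* For (a), fix all colours except that of one element of $x\triangle x'$. At most one choice of the remaining colour gives equality.

For (b), no three vertices of a cube are collinear, so $1_x-1_{x'}$ and $1_x-1_{x''}$ are linearly independent. Choose two elements of $[d]$ on which these vectors have a non-zero $2\times2$ minor. Once all other colours are fixed, the equations $h(x)=h(x')=h(x'')$ determine the colours of these two elements.

For (c), fix all colours except those of three elements of $x\triangle x'$. Then $h(x)-h(x')=z\pm e_{\alpha_1}\pm e_{\alpha_2}\pm e_{\alpha_3}$, where $z$ is fixed and the $\alpha_j$ are independent and uniform. If $z$ has more than five non-zero entries, the event is impossible. Otherwise, it requires two of the $\alpha_j$ to coincide or one of them to lie in the support of $z$. This has probability at most $(3+15)/s$. $\square$

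*Proof of Proposition 2.* Let $I=[d]\times[s^2]$ and $I_c=\{c\}\times[s^2]$. For each *coordinate* $i\in I$, choose an independent uniformly random colouring, with histogram function $h_i$. We first define a configuration inside $I\times\mathbb Z^s$:
$$\begin{aligned}
B_{u,c}&=\{(i,h_i(u)) : i\in I_c\},\\
L_v&=\{(i,h_i(v)+e) : c\in v,\ i\in I_c,\ e\in\mathcal E\},\\
Q_{vv'}&=\{(i,y)\in L_v\cap L_{v'} : h_i(v)=h_i(v')\}.
\end{aligned}$$
The requirements of §2.1 hold, since $h_i(u)\in h_i(v)+\mathcal E$ whenever $v\subset u$. In each coordinate, a point or remainder has at most one element, and a line or overlap has at most $s$.

We bound the expected number of elements of each stray set in a fixed coordinate $i$.

Case 1: A point and another atom. There is at most one common element. It exists only if $h_i(u)=h_i(u')$ (for $P_u,P_{u'}$) or $h_i(v)=h_i(v')$ (for $P_u,Q_{vv'}$). By Lemma 7(a), the expectation is at most $1/s$.

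Case 2: A point $P_u$ and a line $L_v$, where $v\not\subset u$. Here $|u\triangle v|\ge3$, and a common element requires $h_i(u)-h_i(v)\in\mathcal E$. By Lemma 7(c), the expectation is at most $18/s$.

Case 3: An overlap $Q_{vv'}$ and a line $L_{v''}$, where $v''\notin\{v,v'\}$. A common element requires $h_i(v)=h_i(v')$. By (9), having more than one requires in addition that $h_i(v)=h_i(v'')$. By Lemma 7(a) and (b), the expectation is at most $1/s+s/s^2=2/s$. The same bound covers two distinct overlaps, since the second lies in a line not incident to the first.

Case 4: Two distinct lines $L_v,L_{v'}$. If $h_i(v)=h_i(v')$, all their common elements in this coordinate belong to $Q_{vv'}$. Otherwise there is at most one, by (9). If $|v\triangle v'|=2$, this element is $(i,h_i(v\cup v'))$, which belongs to the common incident point $P_{v\cup v'}$. If $|v\triangle v'|\ge4$, it exists only if $h_i(v)-h_i(v')\in\mathcal E-\mathcal E$. By Lemma 7(c), the expectation is at most $18/s$.

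Case 5: A remainder $R_v$ and an atom or line. Only coordinates $i\in I_c$ with $c\notin v$ matter, and there $R_v$ agrees with $P_{v+c}$. For a point $P_u$, Case 1 applies unless $u=v+c$. For a line $L_{v'}$, we may assume that $c\in v'$, and Case 2 applies unless $v'\setminus v=\{c\}$. An overlap is contained in a line. Thus the expectation is at most $18/s$, except for at most one value of $c$, which contributes at most $s^2$ elements in total.

Summing over the $ds^2$ coordinates, every stray set has expected size at most $18ds+s^2$.

Next we shrink the ground set. Independently for each $i$, choose a uniformly random map $\pi_i$ from the finite set of histograms of total $k$ to $[s^3]$. Replace every set by its image under $(i,y)\mapsto(i,\pi_i(y))$. The result is a configuration on $I\times[s^3]$. This set has $ds^5\le n$ elements, and we identify it with a subset of $\mathcal U$.

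An element of a new stray set is either the image of an element of the old one, or the result of a collision between two different elements of the two intersected objects. Each coordinate has at most $s^2$ such pairs of elements, and each pair collides with probability $s^{-3}$. Hence the size $N$ of the new stray set satisfies
$$\mathbb E\,N\le18ds+s^2+ds\le20ds,$$
using $s\le d$.

Now $N/s$ is a sum over $i\in I$ of independent random variables with values in $[0,1]$. Since $2^z\le1+z$ on $[0,1]$, we have $\mathbb E\,2^{N/s}\le e^{20d}$. By Markov's inequality,
$$\Pr[N>40ds]\le e^{20d}\,2^{-40d}\le2^{-11d}.$$
There are at most $3\cdot2^d+4^d\le2^{2d+1}$ points, lines, remainders and overlaps, and so at most $2^{4d+2}$ stray sets. A union bound completes the proof. $\square$

### 2.5. Relation to earlier constructions

Formulas of the shape (5) go back to Edmonds [3]. They also express the rank function of a matroid through its cyclic flats; see Bonin and de Mier [4].

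The main model for our function is the construction of Balcan and Harvey [5]. They give low rank to a large family of nearly disjoint sets, and truncate the rank so that only a few sets interact at a time. We use both ideas. What is different here is that the sets form two levels, with incidences that fail to be inclusions by one piece each. These failures accumulate in Lemma 3, but not in Lemma 5.

The telescoping in Lemma 3 is familiar from the proof of Shearer's lemma [6] and from Rüschendorf's work on the supermodular order [7]. Certifying distance from submodularity by a valid inequality is the approach of [2, Lemma 7]. The identity used for Lemma 5(a) is the one behind the classical quadratic potential [1, Lemma 2].

## 3. Applications

In §3.1 and §3.2, the symbols $X,Y,f,\epsilon$ are those of Theorem 1.

### 3.1. Approximate rewriting

An inequality can be approximated by recovering only part of its right-hand side, or by losing a constant factor. Neither relaxation makes $X\ge Y$ cheap.

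**Theorem 8.** *Let $\delta$ and $n$ be as in Theorem 1.*

*(a) If $Z$ is a probability distribution and $X\ge Z$ has a proof of weight $w$, then*
$$\sum_A\min(Z_A,Y_A)\le2\delta+\epsilon w.$$

*(b) Suppose that $X|_g\ge\theta\,Y|_g$ is a non-negative combination of instances of (1) of total weight $w$, together with arbitrary instances of non-negativity, monotonicity and $g(\emptyset)\le0$. Then $\theta\le2\delta+2\epsilon w$.*

*Proof.* By (2), $Z|_f\le\delta+\epsilon w$. Since $f$ takes values in $[0,1]$,
$$\sum_A\min(Z_A,Y_A)\le\sum_AZ_Af(A)+\sum_AY_A(1-f(A))\le2\delta+\epsilon w.$$

For (b), we may assume that $\theta\ge0$. Substitute $f$ for $g$. Each instance of (1) fails by at most $\epsilon$, and all the other inequalities hold. Hence $\theta(1-\delta)\le\delta+\epsilon w$, and $1-\delta>1/2$. $\square$

Thus for every fixed $0<\theta\le1$, some inequalities have exact proofs of weight at most $n$, while proving them up to a factor $\theta$ requires weight $\Omega_\theta(n)$. The bound holds even for proofs whose intermediate expressions have negative coefficients.

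### 3.2. Approximate rank functions

**Theorem 9.** *Fix $0<\delta<1/2$. For all large $n$ there is an integer-valued set-function $r$ on $\mathcal U$ such that $r(\emptyset)=0$, $r(\mathcal U)=\Omega_\delta(n)$, and*
$$r(A)\le r(A+x)\le r(A)+1,\qquad r(A\cup B)+r(A\cap B)\le r(A)+r(B)+2$$
*for all $A,B,x$. Its distance from every submodular function is at least $(1/2-\delta)\,r(\mathcal U)-1$.*

*Proof.* Take $r=\lfloor f/\epsilon\rfloor$, so that $r(\mathcal U)=\lfloor1/\epsilon\rfloor$. The function $f/\epsilon$ has increments in $[0,1]$ and defect at most $1$. Hence $r$ has increments in $\{0,1\}$, and its defect is an integer smaller than $3$. Rounding changes distances by at most $1$. $\square$

Any function with these increments and $r(\emptyset)=0$ is within $n/2$ of a constant. So the worst-case distance for such approximate rank functions is $\Theta(n)$.

Letting $\delta$ depend on $n$ gives a multiplicative version.

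**Theorem 10.** *For all large $n$ there is a positive monotone set-function $f'$ on $\mathcal U$ with*
$$f'(A\cup B)+f'(A\cap B)\le\bigl(1+O(n^{-1/2})\bigr)\bigl(f'(A)+f'(B)\bigr)\qquad\text{for all }A,B,$$
*such that $f'\le g\le\lambda f'$ with $g$ submodular forces $\lambda\ge n^{1/98}/2$.*

*Proof.* Apply Theorem 1 with $\delta=n^{-1/98}$, and let $f'=f+\delta$. The relative violation of (1) is at most $\epsilon/(2\delta)=O(n^{-1/2})$. If $g$ is as stated, then $1\le Y|_{f'}\le Y|_g\le X|_g\le2\delta\lambda$. $\square$

### 3.3. The random set algorithm

Inequality (4) has exponentially many terms on each side. The first three examples of [1] are highly symmetric and have short right-hand sides, and they behave very differently: each has a proof of weight at most $2$.

**Lemma 11.** *Let $f$ have defect at most $\epsilon$, and let $0\le k\le n$. Then*
$$\mathop{\mathbb E}_{A\in\binom{\mathcal U}k}f(A)\ge\frac kn f(\mathcal U)+\Bigl(1-\frac kn\Bigr)f(\emptyset)-\epsilon.$$

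*Proof.* Let $F(j)$ be the average of $f$ over $\binom{\mathcal U}j$, and let $r_j=jk\bmod n$. Average (1), with its error $\epsilon$, over pairs of sets of sizes $r_j$ and $k$ whose intersection is as small as possible. This gives
$$F(r_j)+F(k)\ge F(r_{j+1})-\epsilon+\begin{cases}F(0)&\text{if }r_j+k<n,\\ F(n)&\text{otherwise.}\end{cases}$$
Sum over $0\le j<n$. The terms $F(r_j)$ cancel, and the second case occurs exactly $k$ times. Dividing by $n$ proves the lemma. $\square$

**Theorem 12.** *Let $f$ be non-negative with defect at most $\epsilon$, and let $1\le k\le n-1$. If $\mathcal S\in\binom{\mathcal U}k$ is uniformly random, then every $\mathcal O\in\binom{\mathcal U}k$ satisfies*
$$\mathbb E\,f(\mathcal S)\ge\frac{k(n-k)}{n(n-1)}f(\mathcal O)-2\epsilon.$$

*Proof.* Partition $\mathcal U$ into two non-empty parts $U_1,U_2$, and condition on the densities $\alpha_j=|\mathcal S\cap U_j|/|U_j|$. Applying Lemma 11 to each part in turn bounds the conditional expectation from below by
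$$\alpha_1\alpha_2f(\mathcal U)+\alpha_1(1-\alpha_2)f(U_1)+(1-\alpha_1)\alpha_2f(U_2)+(1-\alpha_1)(1-\alpha_2)f(\emptyset)-2\epsilon.$$
This is [1, Lemma 4] with error $2\epsilon$, and its average is [1, Lemma 5] with the same error. The mean of $\alpha_1(1-\alpha_2)$ is the probability that $\mathcal S$ contains a given element of $U_1$ and misses a given element of $U_2$, namely $k(n-k)/(n(n-1))$. Take $U_1=\mathcal O$ and drop the other three terms. $\square$

The guarantee of [1, Theorem 7(a)] therefore survives a small defect. By Theorem 1, this cannot be explained by the existence of a nearby submodular function, even when the defect is $O(1/n)$.

## Appendix A. Stability of the submodular inequality

*Modular functions.* Suppose that the two sides of (1) always differ by at most $\epsilon$. Kalton and Roberts [8] show that $f$ is then within $O(\epsilon)$ of a modular function, independently of $n$. Feige et al. [9] improve the constant. Theorem 9 shows that with a one-sided error the distance can be of the same order as the function itself.

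*Submodular functions.* Chierichetti et al. [2, Theorem 3] show that defect $\epsilon$ implies distance at most $\epsilon n^2/16$. Their two lower bounds, both with defect at most $1$, are as follows.

- The function $\log_2\max_i|A\cap S_i|$, where the $S_i$ are $\sqrt n$ disjoint blocks of size $\sqrt n$, has range and distance $\Theta(\log n)$. Its value at $\emptyset$ is defined to be $0$.
- Their main example has distance $\Omega(\sqrt n)$, and takes negative values exponentially large in $|A|$.

Theorem 9 gives distance $\Omega(n)$ with a monotone function of range $O(n)$. For functions with values in $[0,1]$, defect $o(n^{-2})$ forces distance $o(1)$ by [2], whereas defect $O(n^{-1})$ does not by Theorem 1. We leave the intermediate regime open.

*Closeness as a definition.* Horel and Singer [10] call a function approximately submodular if it is within a factor $1\pm\epsilon$ of a submodular function. Such a function satisfies (1) up to a factor $1+O(\epsilon)$. Theorem 10 shows that the converse fails by a polynomial factor, even when the relative error in (1) is $O(n^{-1/2})$.
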